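# Prediction of Tree Translation Rules without Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study translations of ordered trees that have one rule per label and rename labels injectively. A *record translation* may erase nodes that hold a single list of children, and may reorder and copy the fields of the nodes it keeps. For a bounded number of input fields, we show that every record translation is learnable in polynomial time from input-output examples alone, even when an adversary chooses them. The class contains the erasing isomorphisms, whose decision problem we prove NP-complete. This answers a question of Sakamoto, Arimura and Arikawa. We also classify all combinations of seven basic operations on trees of arity at most $k$, for each fixed $k\ge 6$. Assuming local pseudorandom generators of polynomial stretch, the combinations covered by our algorithm are the only learnable ones.

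## 1 Introduction

Two sites that store the same information in XML seldom agree on its form. One of them may use other tag names, omit some wrapping tags, or list the fields of a record in another order. A user can often supply documents in both forms, but cannot say which input node produced which output node. The task is to translate new documents from such examples.

Sakamoto, Arimura and Arikawa [13] divided this task into *extraction*, which renames labels and erases nodes, and *reconstruction*, which moves subtrees. For extraction they proved that the existence of an erasing homomorphism between two trees is NP-complete. They asked whether the injective version, the erasing isomorphism problem, is in P. For reconstruction they gave a learning algorithm that needs a teacher who answers membership queries. Neither model was shown to be learnable from examples alone.

We give one algorithm that learns both kinds of operation together, with no membership queries and no alignment. Its rules have no states, look at one label each, and rename labels injectively. The number of input fields is bounded by a constant, and the boundaries between fields stay visible in the output. Lists of children may have any length. The class is incomparable with the linear translation systems of [13], which allow nondeterminism and deep left-hand sides but no copying.

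The best-known algorithms for learning transducers from examples, due to Oncina, García and Vidal [11] for strings and to Lemay, Maneth and Niehren [7] for trees, do allow states. However, they succeed only when the data contain a characteristic sample. With states, a guarantee for arbitrary distributions is excluded under cryptographic assumptions [6]. Neider et al. [10] study the complexity of fitting tree pattern transformations to given examples. Our guarantee is a polynomial bound on the number of wrong predictions over every sequence of inputs.

Several ingredients are known. Pitt and Valiant [12] observed that a richer hypothesis class can avoid an NP-hard fitting problem. That a word is determined by its projections on pairs of letters is folklore. Bounding mistakes by a chain of subgroups goes back at least to Helmbold, Sloan and Warmuth [5]. We also use the isomorphism algorithms of Luks [9] and of Grohe, Neuen and Schweitzer [4], and Littlestone's Winnow update [8]. The new part is the way they are combined. The output is recovered from polynomially many projections. Each projection depends on a guess of at most two labels, and under the right guess its remaining uncertainty is a coset of a permutation group.

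Section 2 defines the models. Section 3 shows that the erasing isomorphism problem is NP-complete, and that fitting reordering rules of unbounded arity is at least as hard as graph isomorphism.

Section 4 contains the main result. Record translations with $n$ labels and at most $k$ fields per input label are learnable with $O(n^6k\log(nk))$ mistakes, in polynomial time for fixed $k$. For erasing isomorphisms we lower the bound to $O(n^2\log n)+3m$, where an adversary may corrupt $m$ outputs.

Section 5 considers renaming, three kinds of erasing, reordering, copying and pruning on trees of fixed maximum arity $k\ge6$. Under the local pseudorandom generator assumption of Daniely and Vardi [2], exactly two sets of these operations are maximal learnable sets. One is a form of extraction and the other a form of reconstruction.

## 2 Tree Translation Models

Throughout, $\Sigma$ is the input alphabet, $\Gamma\supseteq\Sigma$ is the output alphabet, and $n=|\Gamma|\ge2$. The null symbol is $\lambda\notin\Gamma$. A map $\sigma:\Sigma\to\Gamma\cup\{\lambda\}$ is a *renaming* if $\sigma(a)=\sigma(b)\ne\lambda$ implies $a=b$. A label $a$ is *erased* if $\sigma(a)=\lambda$, and *kept* otherwise. Logarithms are binary.

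### 2.1 Record translations

**Definition 2.1** A *document* is a finite, possibly empty sequence of *records* $c(F_1;\dots;F_d)$, where $c$ is a label, $d\ge1$, and the *fields* $F_i$ are documents. Its *size* is the total number of records and fields at all depths. Every input label $a$ has a fixed number $d(a)$ of fields.

An ordered tree of any degree is a document in which each record has one field, holding its children.

**Definition 2.2** A *record translation* $h$ consists of a renaming $\sigma$ that erases only labels with one field and, for each kept label $a$, a list $\rho(a)=(i_1,\dots,i_l)$ over $\{1,\dots,d(a)\}$ that contains every index. It acts on a document record by record:

$$h(a(F_1;\dots;F_d))=\begin{cases}\sigma(a)(h(F_{i_1});\dots;h(F_{i_l}))&\text{if $a$ is kept,}\\ h(F_1)&\text{if $a$ is erased.}\end{cases}$$

For instance, a record translation can rename `book` to `entry`, exchange its title and author fields, and remove all `bold` tags while keeping their contents.

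If every label has one field and every list is $(1)$, then $h$ is an *erasing isomorphism*. If moreover $\sigma$ is allowed to be an arbitrary map, then $h$ is an *erasing homomorphism*. We read the erasing isomorphisms of [13] as injective on kept labels, as their name indicates.

### 2.2 Translations of ranked trees

To compare operations one by one, we also use a model without field boundaries. Each input label now has a fixed arity, and inputs are trees that respect the arities. Outputs are ordered forests, and juxtaposition denotes their concatenation.

**Definition 2.3** A *tree translation* $h$ consists of a renaming $\sigma$ and, for each label $a$ of arity $d$, a list $\rho(a)=(i_1,\dots,i_l)$ over $\{1,\dots,d\}$. The list of an erased label is $(1,\dots,d)$. We set

$$h(a(t_1,\dots,t_d))=\sigma(a)\big(h(t_{i_1})\cdots h(t_{i_l})\big),\qquad\text{where }\lambda(F)=F.$$

The translation *uses* the operation

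- *rename* if $\sigma(a)\notin\{a,\lambda\}$ for some $a$;
- *erase*$_0$, *erase*$_1$ or *erase*$_2$ if it erases a label of arity $0$, of arity $1$, or of arity at least $2$, respectively;
- *reorder* if some list is not nondecreasing;
- *copy* if some list repeats an index;
- *prune* if some list omits an index.

For a set $O$ of operations, $TT_k(O)$ is the class of tree translations that have input arities at most $k$ and use only operations in $O$. A tree translation is *lossless* if it neither erases nor prunes. Put

$$O_{\rm ext}=\{\text{rename},\text{erase}_0,\text{erase}_1,\text{erase}_2\},\qquad O_{\rm rec}=\{\text{rename},\text{erase}_1,\text{reorder},\text{copy}\}.$$

**Lemma 2.1** *Let $k\ge1$, and let $O$ be $O_{\rm ext}$ or $O_{\rm rec}$. After a recoding of inputs and outputs that depends only on $O$, every member of $TT_k(O)$ is a record translation with at most $k$ fields per input label.*

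**Proof:** For $O_{\rm ext}$, put all children of a node into one field. For $O_{\rm rec}$, put each child into a field of its own, and give each leaf one empty field. In this case the image of every tree is a single tree, so the recoding commutes with the translation. □

## 3 Deciding Translation Rules from Examples

The erasing isomorphism problem $EIP(T,P)$ asks whether some erasing isomorphism maps the tree $T$ to the tree $P$. A string is regarded as a tree of depth 1 whose root has a fresh label.

**Theorem 3.1** *$EIP(T,P)$ is NP-complete, even for strings in which every letter occurs exactly twice.*

**Proof:** The renaming is a certificate. For hardness we reduce from permutation pattern matching, which is NP-complete [1]. Given permutations $p$ of $\{1,\dots,m\}$ and $q$ of $\{1,\dots,l\}$, it asks whether some subsequence of $p$ is order-isomorphic to $q$. We use the standard encoding of permutations by matchings:

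$$T=a_1\cdots a_m\,a_{p(1)}\cdots a_{p(m)},\qquad P=a_1\cdots a_l\,a_{q(1)}\cdots a_{q(l)}.$$

An erasing isomorphism from $T$ to $P$ must keep the root, since $P$ has an edge. It must also keep exactly $l$ letters $a_{v_1},\dots,a_{v_l}$, say with $v_1<\dots<v_l$. The first halves then agree exactly when $\sigma(a_{v_j})=a_j$ for all $j$. Given this, the second halves agree exactly when the kept values occur in $p$ in the order $v_{q(1)},\dots,v_{q(l)}$. □

Thus there is no gap between the two decision problems of [13]. Reordering brings a different difficulty.

**Theorem 3.2** *If arities are unbounded, graph isomorphism reduces to deciding whether three given examples agree with a tree translation that uses only rename and reorder.*

**Proof:** Let $G,G'$ be adjacency matrices of order $v$, and let $f$ have arity $v$. Put $t_G=f(r_1,\dots,r_v)$ with $r_i=f(G_{i1},\dots,G_{iv})$. The examples are $(0,0)$, $(1,1)$ and $(t_G,t_{G'})$. They force $\sigma$ to be the identity. The list $\rho(f)$ then permutes the rows and the columns of $G$ in the same way. □

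## 4 Learning Translation Rules from Examples

### 4.1 The learning problem

The learner knows the alphabets and a bound $N$ on the sizes of inputs and outputs.

**Definition 4.1** Learning proceeds in rounds. In each round the learner receives an arbitrary input $t$, predicts the output, and is then shown $h(t)$. A learner is *polynomial* if its number of mistakes and its time per round are bounded by a polynomial in $n$ and $N$.

A learner may abandon the construction of a prediction whose size exceeds $N$. Thus copying causes no problem for the running time.

**Definition 4.2** A class is *predictable* if there are a randomized algorithm and a polynomial $p$ with the following property. Take any target $h$ in the class and any distribution on inputs $t$ for which $t$ and $h(t)$ have size at most $N$. Given $p(n,N)$ independent examples and a further independent input $t$, the algorithm outputs $h(t)$ within time $p(n,N)$ with probability at least $0.9$.

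A polynomial learner with at most $M$ mistakes gives such an algorithm. Run it on $j$ examples, with $j$ uniform in $\{0,\dots,10M-1\}$, and use its next prediction. The error probability is at most $M/(10M)$.

### 4.2 Lossless translations

Let $h$ be a lossless tree translation with input arities at most $k$, where $k\ge1$. Let $S=((t_1,y_1),\dots,(t_r,y_r))$ be a list of examples of $h$.

Let $X$ be the set of all subtrees of the $t_i$, with equal subtrees identified. Let $X_a$ consist of those with root label $a$. For nonempty $X_a$, the *child map* $f_{a,i}:X_a\to X$ sends a tree to its $i$-th immediate subtree. Let $\mathcal F$ be the set of child maps. Child maps that are equal as functions count as one element of $\mathcal F$; this is how copying is handled. Define $Y$, $Y_c$, $g_{c,j}$ and $\mathcal G$ from the $y_i$ in the same way.

**Definition 4.3** A *matching* of $S$ is a bijection $\beta:X\to Y$ such that

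1. $\beta(t_i)=y_i$ for every $i$;
2. $\beta$ maps every nonempty $X_a$ onto some $Y_c$;
3. $f\mapsto\beta f\beta^{-1}$ is a bijection from $\mathcal F$ onto $\mathcal G$.

The set of matchings is denoted by $M(S)$.

**Lemma 4.1** *The map $h$ is injective, and its restriction to $X$ is a matching.*

**Proof:** The image of $a(s_1,\dots,s_d)$ determines $a$ and contains every $h(s_i)$ at a fixed position. So $h$ is injective by induction. Since nothing is erased or pruned, $h(X)=Y$ and $h(X_a)=Y_{\sigma(a)}$. If $i$ is the $j$-th entry of $\rho(a)$, then $hf_{a,i}h^{-1}=g_{\sigma(a),j}$. Every index occurs in $\rho(a)$, so condition 3 holds. □

A matching $\beta$ defines a tree translation $h_\beta$ on the labels that occur in $X$. If $\beta(X_a)=Y_c$, then $h_\beta$ renames $a$ to $c$. The $j$-th entry of the list of $a$ is any index $i$ with

$$\beta f_{a,i}\beta^{-1}=g_{c,j}.\tag{1}$$

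By induction on height, $h_\beta$ agrees with $\beta$ on $X$, whichever indices are chosen.

We compute matchings by the following known result.

**Fact (Luks [9]; Grohe, Neuen and Schweitzer [4]).** *Let $G$ be a permutation group on $\Omega$, given by generators, whose composition factors are isomorphic to subgroups of the symmetric group $S_k$, where $k\ge2$. Given two colourings of $\Omega$, one can find an element of $G$ that carries the first to the second, or report that none exists, in time $|\Omega|^{O((\log k)^c)}$. Here $c$ is an absolute constant.*

**Lemma 4.2** *Given any list of examples in which equal output labels have equal numbers of children, we can find a matching or report that there is none. This takes polynomial time and one application of the Fact to a set $\Omega$ of quadratic size.*

**Proof:** Let $U$ be the set of sequences $u=(i,f_1,\dots,f_j)$, with $j\ge0$ and $f_1,\dots,f_j\in\mathcal F$, for which $\operatorname{val}(u)=f_j\cdots f_1(t_i)$ is defined. Under the prefix order, $U$ is a forest of degree at most $k$. It has no more nodes than the inputs have in total. Define $U'$ from the outputs in the same way.

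Colour each pair $(u,v)$ of nodes of $U$, and of $U'$, with two bits. The first tells whether $\operatorname{val}(u)$ and $\operatorname{val}(v)$ have the same root label. The second tells whether $u$ and $v$ are non-roots that end in the same child map. Call $\gamma:U\to U'$ *good* if it is an isomorphism of unordered rooted forests, sends the $i$-th root to the $i$-th root for all $i$, and preserves colours.

A matching gives a good map by conjugating each child map in a sequence. Conversely, a good map $\gamma$ induces a bijection between the root labels, and a bijection $\tau:\mathcal F\to\mathcal G$ with $\gamma(u,f)=(\gamma(u),\tau(f))$. Now $\operatorname{val}(u)=\operatorname{val}(v)$ holds exactly when the root labels agree and $\operatorname{val}(u,f)=\operatorname{val}(v,f)$ for every applicable $f$. The same is true in $U'$. By induction on height,

$$\operatorname{val}(u)=\operatorname{val}(v)\iff\operatorname{val}(\gamma(u))=\operatorname{val}(\gamma(v)).$$

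Hence $\beta(\operatorname{val}(u))=\operatorname{val}(\gamma(u))$ defines a bijection with $\beta f=\tau(f)\beta$, and this is a matching.

To find a good map, first compute any forest isomorphism that respects the numbering of the roots. If there is none, there is no matching. Otherwise use it to identify $U'$ with $U$. Let $G$ be the group of automorphisms of $U$ that fix the roots. It is built from the groups $S_j$, $j\le k$, by direct and wreath products. It is generated by exchanges of isomorphic sibling subtrees. Apply the Fact to the action of $G$ on $\Omega=U\times U$. □

**Lemma 4.3** *Let $S'$ be obtained by appending an example $(t,y)$ of $h$ to $S$. Let $m$ and $m'$ be the numbers of input child maps of $S$ and $S'$. Then $m\le m'\le nk$, and:*

*(i) $|M(S')|\le(nk)^{m'-m}|M(S)|$.*

*(ii) If $m'=m$, all labels of $t$ occur in $X$, and $h_\beta(t)\ne y$ for some $\beta\in M(S)$, then $|M(S')|\le|M(S)|/2$.*

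**Proof:** We put primes on the objects that belong to $S'$. The set $X$ is the closure of $\{t_1,\dots,t_r\}$ under $\mathcal F'$. The set $\mathcal F$ consists of the nonempty restrictions to $X$ of the members of $\mathcal F'$. This gives $m\le m'$, and $m'\le nk$ is clear.

Let $H$ be the group of permutations of $X$ that fix each $t_i$, permute the sets $X_a$, and permute $\mathcal F$ by conjugation. By Lemma 4.1, $M(S)=hH$ and $M(S')=hH'$. By the previous paragraph, restriction to $X$ is a homomorphism $H'\to H$.

(i) Every member of $X'$ is reached from an input by child maps. Thus an element of $H'$ is determined by its action on $\mathcal F'$. Group the members of $\mathcal F'$ by their restrictions to $X$. There are at least $m$ groups, and an element of the kernel preserves each of them. In each group, the image of the last member is forced by the images of the others. So the kernel has at most $(nk)^{m'-m}$ elements.

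(ii) The homomorphism is now injective. Suppose that it is also onto. Then $\beta$ is the restriction of some $\beta'\in M(S')$. Let $i$ be the index chosen in (1) for $\beta$ at position $j$, and let $i'$ satisfy (1) for $\beta'$ at the same position. Restricting to $X$ gives $f_{a,i}=f_{a,i'}$.

Since $m'=m$, distinct members of $\mathcal F'$ have distinct restrictions, and therefore $f'_{a,i}=f'_{a,i'}$. So the indices chosen for $\beta$ are also valid for $\beta'$. As $t$ has no new label, $h_\beta(t)=\beta'(t)=y$, a contradiction. Hence $H'$ is isomorphic to a proper subgroup of $H$. □

The algorithm *Learn_Lossless* keeps the list $S$ of examples on which it has made a mistake, together with a matching $\beta$ of $S$. It predicts $h_\beta(t)$. If $t$ has a label that does not occur in $X$, it predicts arbitrarily.

**Theorem 4.1** *Learn_Lossless makes at most $nk(\log(nk)+1)+n$ mistakes on every lossless tree translation with input arities at most $k$.*

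**Proof:** Let $\ell$ be the number of labels that occur in $X$, and put

$$\Psi=\log|M(S)|+(nk-|\mathcal F|)(\log(nk)+1)+(n-\ell).$$

Initially $\Psi$ equals the stated bound, and $\Psi\ge0$ always holds by Lemma 4.1. Consider a mistake. If $|\mathcal F|$ or $\ell$ grows, then $\Psi$ falls by at least 1 by Lemma 4.3(i). Otherwise it falls by at least 1 by Lemma 4.3(ii). □

We also apply this algorithm to documents. Encode the empty document as a leaf *nil*. Encode $a(F_1;\dots;F_d)R$ as a node $a$ whose $d+1$ subtrees encode $F_1,\dots,F_d$ and $R$. A record translation that erases nothing then becomes a lossless tree translation with one more label and with input arities at most $k+1$. Let $B=O(nk\log(nk))$ be the resulting mistake bound.

### 4.3 The learning algorithm

By Theorem 3.1 we cannot expect to find the erased labels. Instead we learn projections of the output separately.

**Definition 4.4** For a set $K$ of labels, the *projection* $\pi_K$ acts on a document record by record:

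$$\pi_K(c(F_1;\dots;F_d))=\begin{cases}c(\pi_K(F_1);\dots;\pi_K(F_d))&\text{if }c\in K,\\ \pi_K(F_1)&\text{otherwise.}\end{cases}$$

The set $K$ is *safe* for a document if every record in it whose label is outside $K$, at any depth, satisfies $\pi_K(F_1)=\dots=\pi_K(F_d)$.

**Lemma 4.4** *For a set $A$ of labels and a finite set of documents, there is a least superset of $A$ that is safe for all of them. This set, the* closure *of $A$, is computable in polynomial time.*

**Proof:** If $K\subseteq L$, then $\pi_K=\pi_K\pi_L$. Thus fields that differ under $\pi_K$ also differ under $\pi_L$, and the label of their record belongs to every safe superset of $K$. Start from $K=A$ and add such labels until $K$ is safe. □

**Lemma 4.5** *Let $h$ be a record translation with renaming $\sigma$.*

*(i) Let $L\subseteq\Gamma$ and $K=\sigma^{-1}(L)$. Then $K$ is safe for $t$ if and only if $L$ is safe for $h(t)$. In that case $h(\pi_K(t))=\pi_L(h(t))$.*

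*(ii) Let $C\subseteq\Gamma$. For a finite set of examples of $h$, let $K$ be the closure of $\sigma^{-1}(C)$ on the inputs, and let $L$ be the closure of $C$ on the outputs. Then $K=\sigma^{-1}(L)$.*

**Proof:** (i) We use induction, and it suffices to treat one record $a(F_1;\dots;F_d)$. The image of every field occurs in the image of the record. By induction, $K$ is safe for all $F_i$ exactly when $L$ is safe for all $h(F_i)$. Assume that this is so. Then $h(\pi_K(F_i))=\pi_L(h(F_i))$ for every $i$.

If $a$ is erased or $a\in K$, there is no further condition on either side, and the identity follows. Otherwise $a$ is kept and $\sigma(a)\notin L$. The input condition is that all $\pi_K(F_i)$ are equal. The output condition is that their images under $h$ are equal. These are equivalent, because $h$ is injective on documents without erased labels. When they hold, both sides of the identity equal $h(\pi_K(F_1))$.

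(ii) By (i), $\sigma^{-1}(L)$ is safe for the inputs, so $K\subseteq\sigma^{-1}(L)$. In particular, all labels of $K$ are kept. The set $\sigma(K)\cup C$ has preimage $K$, so by (i) it is safe for the outputs. Hence it contains $L$, which gives $\sigma^{-1}(L)\subseteq K$. □

From now on, a *pair* is a two-element subset of $\Gamma$.

**Lemma 4.6** *Suppose that for every pair $C$ we are given a set $L_C\supseteq C$ that is safe for a document $y$, together with $y_C=\pi_{L_C}(y)$. Then $y$ can be computed in time polynomial in $n$ and the size of $y$.*

**Proof:** Call a record *leading* if it is reached from the top level by entering first fields only. For $b\in L$, the projection $\pi_L$ preserves the number of leading records labelled $b$.

The document $y$ is empty exactly when all $y_C$ are empty. Otherwise write $y=c(F_1;\dots;F_d)R$. For each pair $C$ that contains $c$, the document $y_C$ begins with a record labelled $c$. No other label $b$ has the corresponding property, as the pair $\{b,c\}$ shows. This determines $c$ and $d$.

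Next we compute, for each pair $C$, the projections of $F_1,\dots,F_d$ and $R$ on $L_C$. If $c\in L_C$, they are read directly from $y_C$. If $c\notin L_C$, then all the $F_i$ have the same projection, and

$$y_C=\pi_{L_C}(F_1)\,\pi_{L_C}(R).$$

It remains to locate the cut. For each $b\in L_C$, we read the number of leading records labelled $b$ in $F_1$ from the first field of the first record of $y_{\{b,c\}}$. The sum of these numbers is the number of leading records in $\pi_{L_C}(F_1)$. Each top-level record of $y_C$ contributes at least one leading record, so this sum determines the cut.

The sets $L_C$ are safe for each $F_i$ and for $R$, so we can recurse. The number of calls is linear in the size of $y$. □

For a pair $C$ and a set $A\subseteq\Sigma$ with $|A|\le2$, Figure 1 defines a procedure *Expert*$(C,A)$. The set $A$ is a guess for $\sigma^{-1}(C)$.

```
Expert(C, A)
  S := empty list;  K := A;  L := C;
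  start a copy of Learn_Lossless;
  for each round, with input t and output y, do
    F := the prediction of the copy for π_K(t);
    answer (L, F);                          /* before y is shown */
    if L is not safe for y or F ≠ π_L(y) then       /* an error */
      append (t, y) to S;
      K := the closure of A on the inputs of S;
      L := the closure of C on the outputs of S;
      if K or L has changed then restart the copy
      else give the copy the example (π_K(t), π_L(y));
```

Figure 1: The expert for the pair $C$ and the guess $A$

**Lemma 4.7** *If $A=\sigma^{-1}(C)$, then Expert$(C,A)$ makes at most $(n+1)(B+1)$ errors, and its copy of Learn_Lossless always finds a matching.*

**Proof:** By Lemma 4.5(ii), $K=\sigma^{-1}(L)$ at all times. The set $L$ only grows, so there are at most $n$ restarts.

Consider an error that causes no restart. Then $K$ is safe for $t$ and $L$ is safe for $y$. So the copy has made a mistake. By Lemma 4.5(i), it receives a correct example of the restriction of $h$ to $K$, which erases nothing. By Theorem 4.1, each copy is responsible for at most $B$ such errors. Matchings exist by Lemma 4.1. □

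The algorithm *Learn_Record* runs one expert for each pair $C$, and tries the guesses $A$ in a fixed order. It replaces an expert by the next one when the expert exceeds the bound of Lemma 4.7 or finds no matching. To predict, it applies the procedure of Lemma 4.6 to the answers of the current experts. If the procedure fails or exceeds its time bound for size $N$, the prediction is arbitrary.

**Theorem 4.2** *On every sequence of examples of a record translation with at most $k$ fields per input label, Learn_Record makes $O(n^6k\log(nk))$ mistakes. Its time per round is polynomial in $n$ and $N$ for fixed $k$, and quasi-polynomial in $n$, $k$ and $N$ in general.*

**Proof:** By Lemma 4.6, in every round with a mistake some current expert makes an error. By Lemma 4.7, the expert with the right guess is never replaced. There are at most $n^2$ pairs and at most $n^2$ guesses. Each expert makes at most $(n+1)(B+1)+1$ errors. This gives the mistake bound.

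An expert stores only the examples on which it has erred. The time bound therefore follows from Lemmas 4.2, 4.4 and 4.6. □

### 4.4 Extraction with errors and context

For extraction alone, we can lower the mistake bound, tolerate wrong examples, and let rules depend on context. In this subsection every record has one field.

A *selector* is a polynomial-time computable map from trees to sets of their nodes. An example is "the nodes labelled $a$ that have an ancestor labelled $b$". Let $\Phi$ be a finite set of selectors known to the learner.

**Definition 4.5** A *rule* has the form $\varphi\to c$, with $\varphi\in\Phi$ and $c\in\Gamma$. It is *active* on $t$ if $\varphi(t)\ne\emptyset$. A set $E$ of rules is *defined on* $t$ if its active rules select disjoint sets and have distinct output labels. Then $E(t)$ is obtained by relabelling the selected nodes and erasing all others.

**Theorem 4.3** *There is a learner with the following property. Let $E$ be a set of $s$ rules that is defined on all the inputs, and suppose that the output shown differs from $E(t)$ in at most $m$ rounds. Then the learner makes at most $3m+O(s^2\log(n|\Phi|))+2$ mistakes. Its time per round is polynomial in $n$, $|\Phi|$, $N$ and $m$.*

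**Proof:** A *piece* of $y$ is a projection $\pi_C(y)$, where $C$ consists of one or two labels that occur in $y$. The set of pieces determines the projections on all pairs. Every set of labels is safe here, so by Lemma 4.6 it determines $y$ in polynomial time.

Give weight 1 to every set $R$ of one or two rules with distinct output labels. Let $\theta\le(n|\Phi|)^2$ be the number of these sets. If $R$ is defined on $t$ and all its rules are active, then $R$ *proposes* $R(t)$. A forest is *supported* if its proposers have total weight at least $\theta$.

The learner predicts as if the supported forests were the pieces of the output. After a mistake on output $y$, there is an unsupported piece of $y$, or a supported forest that is not a piece of $y$. The learner picks one such forest. As in Winnow [8], it doubles the weights of its proposers in the first case, and halves them in the second.

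Suppose that there are $u$ doublings and $v$ halvings. The total weight starts at $\theta$. A doubling adds less than $\theta$, and a halving removes at least $\theta/2$. Hence $v\le2u+2$. No weight reaches $2\theta$, so the sum $\Lambda$ of the logarithms of the weights of the sets $R\subseteq E$ is at most $s^2\log(2\theta)$.

Each piece of $E(t)$ is proposed by exactly one $R\subseteq E$, and these sets propose nothing else. Thus, when $y=E(t)$, a doubling raises $\Lambda$ by 1 and a halving leaves it unchanged. In any other round, a doubling does not lower $\Lambda$ and a halving lowers it by at most 1. So $u-m\le\Lambda$. The number of mistakes is $u+v\le3m+3s^2\log(2\theta)+2$. □

Taking one selector for each input label gives $O(n^2\log n)+3m$ mistakes for erasing isomorphisms. The same bound holds for an erasing homomorphism, provided that no single input contains two kept labels with the same image.

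## 5 Limits of Learning from Examples

We use the following assumption of Daniely and Vardi [2] on Goldreich's generator [3]. For $z\in\{0,1\}^v$ and a tuple $I=(i_1,\dots,i_d)$ of distinct indices, write $z_I=(z_{i_1},\dots,z_{i_d})$.

**Assumption 5.1** For every constant $s>1$ there are a constant $d$ and a predicate $P:\{0,1\}^d\to\{0,1\}$ with the following property. Let $I_1,\dots,I_{v^s}$ be independent uniform tuples, and let $z$ be uniform. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $P(z_{I_1}),\dots,P(z_{I_{v^s}})$ from uniform bits with advantage greater than $1/3$ for all large $v$.

A translation shows its whole output, so it is not enough to make it compute $P(z_I)$. The output must also reveal nothing else about $z$.

**Lemma 5.1** *Let $O$ be $\{\text{prune}\}$, or let it consist of one of reorder and copy together with one of erase$_0$ and erase$_2$. For every $v$ there are an alphabet of $2v+4$ labels and translations $h_z\in TT_6(O)$, $z\in\{0,1\}^v$, with the following property. From $I$ and $P$ one can construct an input tree $U$ and two distinct trees $W_0,W_1$ such that*

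$$h_z(U)=W_{P(z_I)}\quad\text{for every }z.$$

*The sizes of these trees are bounded in terms of $d$ alone, and the construction takes polynomial time for fixed $d$.*

**Proof:** The labels are the leaves $0,1,e$, a binary label $*$, and $g_i,g'_i$ for $1\le i\le v$. Nothing is renamed, and any list not specified below is the identity. We use induction on the length of $I$. In the inductive step, write $I=(i,I')$, and let $P_b$ be $P$ with its first argument fixed to $b$.

For pruning, let $g_i$ be binary with list $(z_i+1)$. For empty $I$, let $U$ be the leaf that is the value of $P$, and let $W_b=b$. In the step, let $U'_{P_0},U'_{P_1},W'_0,W'_1$ belong to $I'$. Take $U=g_i(U'_{P_0},U'_{P_1})$ and $W_b=g_i(W'_b)$.

In the other four cases, $h_z$ erases $e$ if erase$_0\in O$, and erases $*$ if erase$_2\in O$. We use patterns with variables $x,y$, and write $U[s,t]$ for substitution. With $h_z(x)=x$ and $h_z(y)=y$, translation commutes with substitution. For a nonempty word $w$, let $\langle w\rangle$ be a tree built with $*$ whose leaves spell $w$. The following table defines the rule of $g_i$, input patterns $A,B_0,B_1$, and output patterns $Q,Q'$.

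| | reorder, erase$_0$ | reorder, erase$_2$ | copy, erase$_0$ | copy, erase$_2$ |
|---|---|---|---|---|
| list if $z_i=0$ | 123 | 123 | 11233445 | 12234566 |
| list if $z_i=1$ | 213 | 213 | 1223445 | 12344456 |
| $A$ | $g_i(e,x,y)$ | $g_i(x,x,\langle yx\rangle)$ | $g_i(e,e,e,x,y)$ | $g_i(\langle x^6y\rangle,x,x,x,x,x)$ |
| $B_0$ | $g_i(y,x,e)$ | $g_i(y,\langle xx\rangle,x)$ | $g_i(e,x,y,e,e)$ | $g_i(x,x,x,x,\langle yx^6\rangle,x)$ |
| $B_1$ | $g_i(x,y,e)$ | $g_i(\langle xx\rangle,y,x)$ | $g_i(x,y,e,e,e)$ | $g_i(\langle x^4\rangle,x,y,x,\langle x^4\rangle,x)$ |
| $Q$ | $g_i(xy)$ | $g_i(xxyx)$ | $g_i(xxy)$ | $g_i(x^6yx^7)$ |
| $Q'$ | $g_i(yx)$ | $g_i(yxxx)$ | $g_i(xyy)$ | $g_i(x^5yx^8)$ |

In every column,

$$h_z(A)=Q,\qquad h_z(B_b)=\begin{cases}Q'&\text{if }z_i=b,\\ Q&\text{otherwise.}\end{cases}\tag{2}$$

Moreover, for trees $p,q$ we have $Q[p,q]=Q'[p,q]$ exactly when $p=q$.

We construct output patterns $W_0,W_1$ that depend only on $I$, and an input pattern $U_P$ for each $P$, such that:

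(a) for trees $p,q$, we have $W_0[p,q]=W_1[p,q]$ exactly when $p=q$;

(b) $h_z(U_P)=W_{P(z_I)}$ for every $z$.

For empty $I$, take $W_0=x$ and $W_1=y$, and let $U_P$ be $x$ or $y$ according as $P$ is 0 or 1. In the step, let primes mark the patterns $U'_{P_b},W'_b$ for $I'$, and put

$$V_b=U'_{P_b}[A,B_b],\qquad V=U'_{P_0}[A,A],\qquad D_b=W'_b[Q,Q'],\qquad Z=W'_0[Q,Q].$$

By (a), also $Z=W'_1[Q,Q]$. Hence (2) and (b) give

$$h_z(V_{z_i})=D_{P(z_I)},\qquad h_z(V_{1-z_i})=h_z(V)=Z.$$

So the branch that is not selected has a fixed image. It remains to hide which branch is selected. Write $D$ for $D_{P(z_I)}$.

For reordering, give $g'_i$ the list 12 if $z_i=0$ and the list 21 otherwise. Take $U_P=g'_i(V_0,V_1)$. For both values of $z_i$ its image is $g'_i(DZ)$. So we take $W_b=g'_i(D_bZ)$.

For copying, give $g'_i$ the list 11234 if $z_i=0$ and the list 12344 otherwise. Take $U_P=g'_i(V,V_0,V_1,V)$. For both values of $z_i$ its image is $g'_i(ZZDZZ)$. So we take $W_b=g'_i(ZZD_bZZ)$.

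This proves (b). For (a), $W_0[p,q]=W_1[p,q]$ is equivalent to $D_0[p,q]=D_1[p,q]$. By induction this is equivalent to $Q[p,q]=Q'[p,q]$, and hence to $p=q$. Finally, substitute $0$ for $x$ and $1$ for $y$. □

**Theorem 5.1** *Fix $k\ge6$ and a set $O$ of the operations in Definition 2.3.*

*(i) If $O\subseteq O_{\rm ext}$ or $O\subseteq O_{\rm rec}$, then $TT_k(O)$ has a polynomial learner and is predictable.*

*(ii) Otherwise, under Assumption 5.1, $TT_k(O)$ is not predictable.*

**Proof:** Part (i) follows from Lemma 2.1 and Theorem 4.2.

In (ii), either $O$ contains prune, or it contains one of reorder and copy together with one of erase$_0$ and erase$_2$. Thus Lemma 5.1 applies to a subset of $O$.

Suppose that the class is predictable with polynomial $p$. Put $r=p(2v+4,v)$, and choose an integer $s>1$ such that $v^s>r$ for large $v$. Take $d$ and $P$ from Assumption 5.1. For large $v$, all the trees of Lemma 5.1 have size at most $v$.

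Given tuples $I_j$ and bits $b_j$, construct the corresponding trees $U^j,W_0^j,W_1^j$. Run the predictor for $r$ steps on the examples $(U^j,W^j_{b_j})$, $j\le r$, and the input $U^{r+1}$. Accept if it outputs $W^{r+1}_{b_{r+1}}$.

If $b_j=P(z_{I_j})$ for all $j$, the predictor receives independent examples of $h_z$. We then accept with probability at least $0.9$. If the bits are uniform, its output is independent of $b_{r+1}$. Since $W^{r+1}_0\ne W^{r+1}_1$, we then accept with probability at most $0.5$. The advantage is at least $0.4$, contrary to Assumption 5.1. □

## 6 Conclusion

Fitting an erasing isomorphism to one example is NP-complete. Nevertheless, erasing isomorphisms can be predicted in polynomial time, even in combination with reordering and copying of a bounded number of input fields whose boundaries remain visible. Under Assumption 5.1, prediction becomes intractable when subtrees may be pruned, or when erasing can hide the boundaries between rearranged children.

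The classification concerns stateless rules with injective renaming. Two questions remain within this setting. One is whether record translations with an unbounded number of fields have a polynomial learner. Theorem 3.2 is an obstacle to fitting their rules, but Section 4 shows that prediction can be easier than fitting. The other is how far the mistake bound of Theorem 4.2 can be lowered in polynomial time.

## References

[1] P. Bose, J. F. Buss, and A. Lubiw, "Pattern matching for permutations," Information Processing Letters, vol.65, pp.277–283, 1998.

[2] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," Proc. COLT, 2021. arXiv:2101.08303.

[3] O. Goldreich, "Candidate one-way functions based on expander graphs," ECCC Report TR00-090, 2000.

[4] M. Grohe, D. Neuen, and P. Schweitzer, "A faster isomorphism test for graphs of small degree," Proc. FOCS, pp.89–100, 2018.

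[5] D. Helmbold, R. Sloan, and M. K. Warmuth, "Learning integer lattices," SIAM J. Comput., vol.21, pp.240–266, 1992.

[6] M. Kearns and L. G. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," J. ACM, vol.41, pp.67–95, 1994.

[7] A. Lemay, S. Maneth, and J. Niehren, "A learning algorithm for top-down XML transformations," Proc. PODS, pp.285–296, 2010.

[8] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," Machine Learning, vol.2, pp.285–318, 1988.

[9] E. M. Luks, "Isomorphism of graphs of bounded valence can be tested in polynomial time," J. Comput. Syst. Sci., vol.25, pp.42–65, 1982.

[10] D. Neider, L. Sabellek, J. Schmidt, F. Vehlken, and T. Zeume, "Learning tree pattern transformations," Proc. ICDT, 2025.

[11] J. Oncina, P. García, and E. Vidal, "Learning subsequential transducers for pattern recognition interpretation tasks," IEEE Trans. Pattern Anal. Mach. Intell., vol.15, pp.448–458, 1993.

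[12] L. Pitt and L. G. Valiant, "Computational limitations on learning from examples," J. ACM, vol.35, pp.965–984, 1988.

[13] H. Sakamoto, H. Arimura, and S. Arikawa, "Identification of tree translation rules from examples," DOI Technical Report 173, Department of Informatics, Kyushu University, 2000.
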